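# Exact Binarization of Credal Networks: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Antonucci, Sun, de Campos and Zaffalon proved that a credal network keeps its strong extension when it is augmented with control variables and all its variables are then replaced by clusters of bits. Their proof follows the vertices of the strong extension through these transformations and uses five results from two earlier papers. We prove the same theorem, for the same construction, from the definitions alone. A telescoping inequality accounts for the bits, and the distributive law eliminates the control variables. The argument allows zero probabilities and also covers non-separately specified networks. For separately specified ones, it shows that equality holds even before convex hulls are taken.

*Key words:* credal networks, credal sets, strong extension, binarization, decision-theoretic specification, imprecise probability

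## 1. Introduction

A *credal network* (Section 2) is a Bayesian network whose conditional mass functions may vary in convex sets. Some inference algorithms for these models accept only binary variables. Antonucci, Sun, de Campos and Zaffalon [1, Theorem 1] removed this restriction by giving each credal network an equivalent binary one, its *exact binarization* (see also [2, 3]). Their construction applies the *binarization* of [4] (Section 3.1) to the *decision-theoretic specification* of [5] (Section 3.2). The idea behind the latter, indexing vertices by auxiliary variables, goes back to Cano, Cano and Moral [6].

The only earlier proof we know is that of [1]. Besides a lemma of its own on vacuous credal sets, it invokes the factorization of the vertices of a strong extension [5, Proposition 1], the correctness of the decision-theoretic specification [5, Theorem 2], and three results on binarization [4, Lemma 1, Theorems 1 and 2].

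In this paper we prove the theorem (Section 4) without any of these results. We compare the *products* of local mass functions in the two networks, so the vertices of the strong extensions never have to be identified. The step that needs an idea is to show that the bits create no new mass functions. One inequality does this for precise and vacuous credal sets together. The complete proofs are in Appendix A.

The construction, and the insight that only precise and vacuous sets need be binarized, are due to [1]. The property we verify for these sets, that they can be rebuilt from their one-step conditionals, is known in decision theory as *rectangularity* [7, 8]. Encodings of precise and vacuous choices by bits are also used in probabilistic programming [9]. Our contribution is only the shorter argument.

## 2. Credal Sets and Credal Networks

Every variable $Y$ takes values in a finite set $\Omega_Y$. A *credal set* $K$ for $Y$ is the convex hull of a finite, non-empty set of mass functions on $\Omega_Y$, and $\mathrm{ext}[K]$ is its set of vertices. It is *precise* if it has a single element. It is *vacuous* relative to a non-empty $A\subseteq\Omega_Y$ if it consists of all the mass functions that vanish outside $A$. In that case its vertices are the point masses on the elements of $A$.

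A *separately specified* credal network (CN) over $\mathbf X=(X_1,\dots,X_n)$ consists of a directed acyclic graph on these variables and a credal set $K(X_i|\pi_i)$ for each $i$ and each joint state $\pi_i$ of the parents of $X_i$. Choosing one element $P(X_i|\pi_i)$ from each of these sets gives a joint mass function

$$P(\mathbf x)=\prod_{i=1}^n P(x_i|\pi_i), \tag{1}$$

where $x_i$ and $\pi_i$ are read from $\mathbf x$. We call it a *product* of the CN, and write $F(\mathbf X)$ for the set of all the products. The *strong extension* $K(\mathbf X)$ is the convex hull of $F(\mathbf X)$. Sets of mass functions are marginalized element by element.

## 3. Transformations of Credal Networks

This section recalls the two transformations of [1, Section 4], in a notation suited to the proof.

### 3.1. Binarization

As in [1], each state space is padded with dummy states of probability zero until its size is a power of two. The states of a variable $Y$ are then identified with the words $w=w_1\cdots w_m\in\{0,1\}^m$, written from the bit of lowest order. For a mass function $P$ on these words and a word $u$ of length at most $m$, let $P[u]$ be the total probability of the words that begin with $u$. Thus $P[\emptyset]=1$ for the empty word, and $P[w]=P(w)$ for a word of full length.

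Let $K$ be a credal set for $Y$, and let $u$ have length less than $m$. The upper probability that the bit after $u$ equals $b\in\{0,1\}$ is

$$t(b|u):=\max_{V\in\mathrm{ext}[K],\;V[u]>0}\frac{V[ub]}{V[u]}. \tag{2}$$

The credal set $K_u$ for that bit consists of the mass functions $q$ on $\{0,1\}$ with $q(b)\le t(b|u)$ for both values of $b$. If no vertex has $V[u]>0$, then $K_u$ is an arbitrary credal set on $\{0,1\}$. An upper bound for one value of a bit is a lower bound for the other, so this is the quantification in Equations (12)–(13) of [1]. Appendix B comments on the conventions involved.

The *binarization* of a CN replaces each variable $Y$ by the cluster of its bits. The parents of a bit are the earlier bits of its cluster and all the bits of the parents of $Y$. A state of these parents is therefore a pair $(\pi,u)$, with $\pi$ a state of the parents of $Y$. The credal set assigned to this pair is $K(Y|\pi)_u$. We mark the objects of a binarized network with a tilde, and identify joint states with their codes.

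### 3.2. Decision-theoretic specification

The *decision-theoretic specification* (DTS) of a CN adds a *control variable* $C_i$ for each $X_i$. The former parents of $X_i$ become the parents of $C_i$, and $C_i$ becomes the only parent of $X_i$.

The states $c$ of $C_i$ label the mass functions $p_{i,c}$ in $\bigcup_{\pi_i}\mathrm{ext}[K(X_i|\pi_i)]$. Let $A_i(\pi_i)$ be the set of labels of the vertices of $K(X_i|\pi_i)$. The new network is quantified as follows: (i) given $\pi_i$, the credal set of $C_i$ is vacuous relative to $A_i(\pi_i)$; (ii) given $C_i=c$, the credal set of $X_i$ is $\{p_{i,c}\}$. A dummy state $c$ belongs to no $A_i(\pi_i)$, and its mass function $p_{i,c}$ is arbitrary.

We mark the objects of this network with a prime. Its variables are $\mathbf X'=(\mathbf X,\mathbf C)$, and each of its credal sets is precise or vacuous.

## 4. Exact Binarization

### 4.1. Separately specified networks

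The *exact binarization* of a CN is the binarization of its DTS. Let $\tilde F'(\tilde{\mathbf X})$ and $\tilde K'(\tilde{\mathbf X})$ be its set of products and its strong extension, both marginalized to the bits $\tilde{\mathbf X}$ of the original variables.

**Theorem 1.** *For every separately specified CN,*

$$\tilde F'(\tilde{\mathbf X})=F(\mathbf X)\qquad\text{and}\qquad \tilde K'(\tilde{\mathbf X})=K(\mathbf X). \tag{3}$$

The second equality is Theorem 1 of [1], and the first is its refinement without convex hulls. Expectations and conditional probabilities concerning $\mathbf X$ depend only on the marginal for $\mathbf X$, so the corollary drawn in [1] follows at once.

**Corollary 1.** *A CN and its exact binarization give the same answer to every inference about $\mathbf X$ based on the strong extension.*

### 4.2. Non-separately specified networks

It is remarked in [1] that the equality of strong extensions persists for *non-separately specified* CNs, in which the choices of the local mass functions may be linked. Such a CN is given by a DTS of a more general form [5]. This is a directed acyclic graph over $\mathbf X$ and some control variables $C_j$. Each $X_i$ has precise conditional mass functions. Each $C_j$ has a non-empty set $A_j(\pi)$ of allowed states for each state $\pi$ of its parents.

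A *strategy* $s$ selects a state $s_j(\pi)\in A_j(\pi)$ for all $j$ and $\pi$. Making the controls follow $s$ gives a Bayesian network with joint mass function $P_s$. The strong extension $K(\mathbf X)$ is the convex hull of the marginals $P_s(\mathbf X)$. Any finite set of Bayesian networks on a common graph can be described in this way, for instance by a single control that is a parent of every $X_i$ and selects the network.

The exact binarization is again obtained by reading each $A_j(\pi)$ as a vacuous credal set and binarizing.

**Theorem 2.** *For every CN given by a general DTS, $\tilde K'(\tilde{\mathbf X})=K(\mathbf X)$.*

## 5. Conclusions

Exact binarization rests on two elementary facts. For a precise or vacuous credal set, the bounds on successive bits telescope, and the resulting bound on whole words determines the set. Summing out a control variable then produces exactly the mixtures of the vertices it enumerates. Since the construction is that of [1], the GL2U algorithm built on it and its complexity analysis are unchanged.

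## A. Proofs

For a credal set $K$ on $\{0,1\}^m$, let $B(K)$ be the set of all the functions

$$Q(w)=\prod_{j=1}^m q_{w_1\cdots w_{j-1}}(w_j), \tag{4}$$

where one $q_u\in K_u$ is chosen for each word $u$ of length less than $m$. Summing out the bits from last to first shows that each such $Q$ is a mass function.

**Lemma 1.** *If $K$ is precise or vacuous, then $B(K)=K$.*

**Proof of Lemma 1.** Let $Q\in B(K)$, and put $h(u):=\max_{V\in\mathrm{ext}[K]}V[u]$. Every vertex gives $u$ probability $0$ or $h(u)$, because either there is only one vertex or all the vertices are point masses. If $h(u)>0$, Equation (2) therefore reads $t(b|u)=h(ub)/h(u)$. Hence

$$h(u)\,q_u(b)\le h(ub), \tag{5}$$

and this is also true if $h(u)=0$. Starting from $h(\emptyset)=1$ and applying (5) along a word $w$ gives $Q(w)\le h(w)$. If $K=\{P\}$, this says that $Q\le P$, so $Q=P$ because both sum to one. If $K$ is vacuous relative to $A$, it says that $Q$ vanishes outside $A$. In both cases $Q\in K$.

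The converse is the chain rule. Let $P\in K$. If $P[u]>0$, put $q_u(b):=P[ub]/P[u]$. Then $q_u\in K_u$, since the linear inequality $V[ub]\le t(b|u)V[u]$ holds at every vertex $V$ and hence at $P$. If $P[u]=0$, take any $q_u\in K_u$. In both cases $P[u]\,q_u(b)=P[ub]$, so the product (4) equals $P(w)$. Thus $P\in B(K)$. $\square$

**Proof of Theorem 1.** A product of the exact binarization is formed by choosing freely one mass function for each variable $Y$ of the DTS and each pair $(\pi,u)$. Group its factors by cluster. For each $Y$ and $\pi$, the grouped factor ranges over $B(K'(Y|\pi))$, independently of the other choices. By Lemma 1 this set is $K'(Y|\pi)$. The DTS and its binarization therefore have the same products:

$$\tilde F'(\tilde{\mathbf X}')=F'(\mathbf X'). \tag{6}$$

These products are the functions $\prod_i\lambda_i(c_i|\pi_i)\,p_{i,c_i}(x_i)$, where each $\lambda_i(\cdot|\pi_i)$ is any mass function vanishing outside $A_i(\pi_i)$. The states $\pi_i$ depend on $\mathbf x$ only, so $c_i$ occurs only in the $i$-th factor. By the distributive law, the marginal for $\mathbf X$ is

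$$\sum_{\mathbf c}\prod_{i=1}^n\lambda_i(c_i|\pi_i)\,p_{i,c_i}(x_i)=\prod_{i=1}^n\Bigg(\sum_{c\in A_i(\pi_i)}\lambda_i(c|\pi_i)\,p_{i,c}(x_i)\Bigg). \tag{7}$$

The term in parentheses is an arbitrary mixture of the vertices of $K(X_i|\pi_i)$, that is, an arbitrary element of this set, chosen separately for each $i$ and $\pi_i$. So the functions (7) are exactly the products (1), which is the first equality in (3). Marginalization is linear and hence commutes with convex hulls, which gives the second. $\square$

**Proof of Theorem 2.** Equation (6) used only that all the credal sets are precise or vacuous, so it holds for a general DTS. An element of $F'(\mathbf X')$ now has the form

$$P(\mathbf x,\mathbf c)=R(\mathbf x,\mathbf c)\prod_j\lambda_j(c_j|\pi_j),$$

where $R$ is the fixed product of the precise factors and $\lambda_j(\cdot|\pi)$ is any mass function vanishing outside $A_j(\pi)$. Choosing point masses gives every $P_s$.

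Conversely, given $P$, draw the states $s_j(\pi)$ independently with laws $\lambda_j(\cdot|\pi)$, as in Kuhn's passage from behavior strategies to mixed strategies [10]. For a fixed $(\mathbf x,\mathbf c)$, the probability that $s_j(\pi_j)=c_j$ for all $j$ is $\prod_j\lambda_j(c_j|\pi_j)$. Hence $P$ is the expectation of $P_s$. So $F'(\mathbf X')$ and the set of all the $P_s$ have the same convex hull. Apply (6) and marginalize to $\mathbf X$. $\square$

## B. Conventions in the Binarization

The following two remarks compare Section 3.1 with the wording of [1]. They are not used in Appendix A.

*Prefixes of probability zero.* In [1], a conditional mass function of the form $0/0$ is specified arbitrarily. We leave a vertex with $V[u]=0$ out of Equation (2), and make an arbitrary choice only when no vertex remains. If each such vertex could instead contribute an arbitrary conditional, the theorem would be false.

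To see this, take a binary network $X_1\to X_2$ with $X_1$ uniform, $P(X_2{=}1|X_1{=}0)\in[0.1,0.2]$ and $P(X_2{=}1|X_1{=}1)\in[0.8,0.9]$. Label the vertices $0.1,\,0.2,\,0.8,\,0.9$ by $00,\,11,\,01,\,10$. Given $X_1=0$, the control $C_2$ is vacuous relative to $\{00,11\}$. Suppose that the point mass on $00$ contributed the conditional "the next bit is $0$" after the prefix $1$. The word $10$ could then receive probability one, giving $P(X_2{=}1|X_1{=}0)=0.9$.

*Local and global vertices.* Equation (12) of [1] is written with the vertices of the strong extension and then reduced to those of the local set, which are the ones used in (2). Both forms lead to the same products. Fix a node $Y$ of the DTS and a state $\pi$ of its parents, and note that the probability of $\pi$ under a product does not depend on the factor chosen from $K'(Y|\pi)$.

Suppose first that some product gives $\pi$ positive probability. For any number $t$, the linear inequality $P(\pi,ub)\le t\,P(\pi,u)$ holds at all the global vertices if and only if it holds for all the products. This happens if and only if $V[ub]\le t\,V[u]$ at all the local vertices. The same equivalence holds between $P(\pi,u)=0$ and $V[u]=0$. So the two bounds are defined in the same cases and agree.

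Suppose instead that every product gives $\pi$ probability zero. By (6), the same is true in the binarization. Changing the credal sets of the bits of $Y$ given $\pi$ then leaves the set of products unchanged: the joint states consistent with $\pi$ keep probability zero, and the other states do not involve these sets.
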